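# Small-Noise Thresholds for Estimation of Conditional Third Central Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak the noise in a random design regression may be before its conditional skewness can no longer be estimated consistently. Let the index variable be scalar with a density bounded below, the mean $\alpha$-Hölder, and the noise level at least $n^{-\beta}$. Let the rescaled errors be sub-Gaussian or sub-exponential, with Lipschitz conditional moments. The critical value of $\beta$ for the variance is $\min(2\alpha,\alpha+1)$. For the skewness, and for the whole error distribution, it is $\min(3\alpha/2,\alpha+1)$ when $\alpha\ge1/2$. When $\alpha<1/2$ it depends on the tails, being $\alpha+\alpha/(1+2\alpha)$ in the sub-Gaussian class and $\max\{3\alpha/2,\alpha+2\alpha/(3+4\alpha)\}$ in the sub-exponential class. If $\alpha\le1$ and the errors are independent of the index, the results extend to every dimension.

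**Keywords:** Conditional third central moment, error distribution, minimax lower bound, random design, small noise.

**AMS Subject Classification:** 62G05, 62G08, 62C20.

## §1. Introduction

Residuals from a nonparametric fit are the usual way to learn about a conditional distribution beyond its mean (Fan and Gijbels (1996), Akritas and Van Keilegom (2001)). Fang and Yu (2011) smoothed cubed residuals to estimate the conditional third central moment. They found that the unknown mean disturbs their estimator more than it disturbs a variance estimator, and undersmoothed the mean to compensate. This raises a question about the problem itself: when does an unknown mean hide the skewness of the errors from every estimator, and can it do so while leaving the variance visible?

The influence of the mean has mostly been studied through absolute errors at a noise level of order one. For the variance, Wang, Brown, Cai and Levine (2008) found the minimax rate on a grid. Müller, Schick and Wefelmeyer (2003) and Shen, Gao, Witten and Han (2020) exploited the close pairs of a random design. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treated smoother means. For the third moment, Jin, Mackey and Syrgkanis (2025) showed that the error of a preliminary fit need only enter through its cube. However, an $\alpha$-Hölder mean of $d$ variables cannot be estimated more accurately than $n^{-\alpha/d}$, even without noise (see DeVore et al. (2025)). Such a bound therefore says nothing about skewness once the noise falls below that level.

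In this paper we show that skewness remains estimable far below that level, and we find the exact exponent at which it is lost. We treat every $\alpha>0$ for a scalar index, and $\alpha\le1$ in any dimension when the errors are independent of the index. Two phenomena appear. For $\alpha<2$ there is a polynomial range of noise levels in which the variance and every even cumulant are estimable, while no method can tell the sign of the skewness. For $\alpha<d/2$ the threshold differs by a power of $n$ between sub-Gaussian and sub-exponential errors, although both classes have moments of all orders. We know of no earlier thresholds of this kind for the skewness or the error distribution.

Section 2 gives the model and the estimators, and Section 3 the theorems. Section 4 lists the bandwidths that attain the thresholds. Section 5 gives examples, and the Appendix contains the proofs.

## §2. Model and Estimator

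Let $(X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(X,U)$, where $U\in[0,1]^d$ and
$$X=m(U)+\sigma\varepsilon. \tag{2.1}$$
Given $U=u$, the error $\varepsilon$ has a law $F_u$ with mean zero. Fix $u_0$, normalize $F=F_{u_0}$ to have variance one, and let $\kappa_k$ be its $k$-th cumulant. The conditional third central moment at $u_0$ is $\gamma_3(u_0)=\sigma^3\kappa_3$, so $\kappa_3$ is the conditional skewness. Distances between design points are in the maximum norm. With $\alpha$ the smoothness of $m$, put
$$p=\lceil\alpha\rceil-1,\qquad s=\alpha/d,\qquad \tau=n^{-1/d}.$$

Take a cube of side $w$ in $[0,1]^d$ containing $u_0$. Cut it into cells of side $h_2$, discarding any remainder. From each cell that contains one, choose one configuration of a given type below, using only the design points. Each configuration yields two contrasts $D$ and $S$.

**Type I** ($h_2=\tau$). Take two points within distance $h_1$, and $p$ auxiliary points. Let $D=S$ be the residual of the first observation from the polynomial of degree $p$ that interpolates the others. Put $c_k=1+(-1)^k$.

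**Type II** ($d=1$, $\alpha>1$, $h_2=\tau$). Take three points whose two gaps lie in $[(1-w)h_1,h_1]$, and $p-1$ auxiliary points. Let $D=S$ be the interpolation residual of the middle one of the three. Put $c_k=1+2(-1/2)^k$.

**Type III** ($\alpha\le1$). Take three points $U_i,U_j,U_l$ with $|U_i-U_j|\le h_1$. Let $D=X_i-X_j$ and $S=X_i-X_l$. Put $c_2=2$, and $c_k=1$ for $k\ge3$.

Auxiliary points are used only when $d=1$. The close points then lie in the left third of the cell. The auxiliary points lie one in each of some fixed subintervals of the right half, whose lengths and gaps are proportional to $\tau$. Interpolation residuals go back to Gasser, Sroka and Jennen-Steinmetz (1986), and Type I is a two-scale construction in the spirit of Dobriban et al. (2026).

Suppose there are $N$ configurations, ordered from left to right if $d=1$. Let $k\ge3$ with $c_k\neq0$, and let $\omega=e^{2\pi\mathrm i/k}$. Form $\lfloor N/k\rfloor$ disjoint groups of $k$ consecutive configurations. Following the formula of Good (1975) for cumulants, let $T_k$ be the average over the groups of
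$$\frac1{kc_k}\,\mathrm{Re}\Big\{\Big(\sum_{j=1}^k\omega^jD_j\Big)^{k-1}\sum_{j=1}^k\omega^jS_j\Big\}. \tag{2.2}$$
The estimators, set equal to one when undefined, are
$$\widehat\sigma^2=\frac1{c_2N}\sum_{j=1}^ND_j^2,\qquad \widehat\kappa_k=T_k/\widehat\sigma^k. \tag{2.3}$$

## §3. Asymptotic Properties

The model consists of all distributions satisfying the following conditions, with fixed constants.

(C1) $U$ has a density on $[0,1]^d$ bounded below by $c_0\in(0,1]$.

(C2) $m$ and its derivatives up to order $p$ are bounded by one, and $|m^{(p)}(u)-m^{(p)}(v)|\le|u-v|^{\alpha-p}$.

(C3) $\sigma\ge\sigma_n$, and $\int\exp(|x/B|^q)\,\mathrm dF_u(x)\le2$ for every $u$. Here $q=1$ (sub-exponential) or $q=2$ (sub-Gaussian), and $B$ exceeds a sufficiently large absolute constant.

(C4) For each $j$, the $j$-th moment of $F_u$ is Lipschitz in $u$ with constant $L_j$.

(C5) If $d\ge2$, then $\alpha\le1$ and $F_u$ does not depend on $u$.

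A quantity is *estimable* if some estimator converges to it in probability, uniformly over the model. For $F$ we use the Lévy distance. A quantity has *critical exponent* $\beta^*$ if, with $\sigma_n=n^{-\beta}$, it is estimable for every $\beta<\beta^*$ and for no $\beta>\beta^*$.

The first theorem is a benchmark. Its positive half rests on the close-pair ideas cited above.

**Theorem 3.1** Under (C1)–(C5), $\log\sigma$ and each $\kappa_k$ with even $k\ge4$ have critical exponent
$$\beta_2=\min(2s,\ s+1).$$

Our main result concerns the third moment.

**Theorem 3.2** Under (C1)–(C5), both $\kappa_3$ and $F$ have critical exponent
$$\beta_3=\begin{cases}\min(3s/2,\ s+1), & s\ge1/2,\\[2pt] s+\dfrac{s}{1+2s}, & s<1/2,\ q=2,\\[8pt] \max\Big(\dfrac{3s}2,\ s+\dfrac{2s}{3+4s}\Big), & s<1/2,\ q=1.\end{cases} \tag{3.1}$$
If $1/2<s\le2$, they are estimable when $\sigma_nn^{3s/2}\to\infty$ and not when $\sigma_nn^{3s/2}\to0$. The negative statements hold even if $U$ is uniform, $\sigma$ is known and $\varepsilon$ is independent of $U$.

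**Remark 1** We always have $\beta_3>s$, and $\beta_3<\beta_2$ exactly when $s<2$. The reason for the gap is that reflecting an exchangeable pair of errors has the same effect, in law, as shifting both by a common random amount. The mean absorbs this shift unless other observations expose it. The gain over $s$ is due to the random design. On a regular grid, the proof of Lemma A.1(a) hides the noise as soon as $\beta>s$.

For $\alpha\le1$ we also find the rate of convergence. With $\sigma_n=n^{-\beta}$, define
$$\lambda=n^{1-\beta/s},\qquad \mathcal N=n\lambda^{\min(2,\,3/2+2s)},\qquad\theta_n=\min\{1,\ \mathcal N^{-2s/(4s+1)}\}. \tag{3.2}$$

**Theorem 3.3** Assume (C1)–(C5), $\alpha\le1$ and $\beta>s$, and restrict the model to errors independent of $U$. For either value of $q$, some estimator of $\kappa_3$ has error $O_p(\theta_n)$ uniformly. For every $\delta>0$,
$$\liminf_{n\to\infty}\ \inf_{\widetilde\kappa}\ \sup\ \mathsf P\big(|\widetilde\kappa-\kappa_3|\ge n^{-\delta}\theta_n\big)\ge1/2,$$
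where the infimum is over all estimators and the supremum is over the model.

**Remark 2** Let $s<1/2$, and let $\beta$ lie strictly between the last two values in (3.1). Section 4 shows that every cumulant of sufficiently high order is then estimable. For sub-exponential errors the third is not. For sub-Gaussian errors the high cumulants determine the third, by an argument of the type used by Marcinkiewicz (1939). The skewness is then estimable, but by Theorem 3.3 at no polynomial rate.

## §4. Bandwidth Selection

Let $\ell=\sigma_n^{1/\alpha}$ be the distance over which the mean can change by $\sigma_n$, so that $\lambda=n\ell^d$.

**Proposition 4.1** Under (C1)–(C5), the following hold uniformly over the model.

(i) For Type I, suppose $w\to0$, $h_1/\tau\to0$, $w^dn^2h_1^d\to\infty$ and $h_1^{\alpha\wedge1}\tau^{(\alpha-1)_+}=o(\sigma_n)$. Then $\widehat\sigma/\sigma\to1$ in probability, and $\widehat\kappa_k$ is consistent for even $k$.

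(ii) For Type II, suppose $w\to0$, $h_1/\tau\to0$, $w^4n^3h_1^2\to\infty$ and $h_1^{\alpha\wedge2}\tau^{(\alpha-2)_+}=o(\sigma_n)$. Then the same holds for every $k\ge3$.

(iii) For Type III, suppose $h_1\le\min(\ell,h_2)$, $h_2\le\tau$ and $N_0=w^dn^3(h_1h_2)^d\to\infty$. With $A=\max\{1,(h_2/\ell)^\alpha\}$,
$$T_k/\sigma^k-\kappa_k=O_p\{A(h_1/\ell)^{(k-1)\alpha}+AN_0^{-1/2}+w\}, \tag{4.1}$$
$$\widehat\sigma^2/\sigma^2-1=O_p\{(h_1/\ell)^{2\alpha}+N_0^{-1/2}+w\}. \tag{4.2}$$
The terms $w$ are absent if $F_u$ does not depend on $u$.

We use four choices, which depend on $\alpha$ and $\sigma_n$. In the first two, $a_n\to\infty$ slowly and $w\to0$ more slowly still.

(B1) If $\sigma_nn^{\beta_2}\to\infty$, use Type I with $h_1=a_nn^{-2/d}$. This estimates $\log\sigma$ and the even cumulants.

(B2) If $\sigma_nn^{\min(3s/2,s+1)}\to\infty$, take $h_1=a_nn^{-3/(2d)}$. Use Type II if $\alpha>1$, and Type III with $h_2=h_1$ otherwise. This estimates every cumulant.

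(B3) If $\alpha\le1$, $\beta>s$ and $\mathcal N\to\infty$, use Type III. Take $h_2=\ell$ for $s\ge1/4$ and $h_2=\tau$ for $s<1/4$, and let $h_1=\theta_n^{1/(2\alpha)}\ell^{3/2}h_2^{-1/2}$. Then
$$A(h_1/\ell)^{2\alpha}=\theta_n,\qquad N_0/A^2=w^d\theta_n^{1/(2s)}\mathcal N=w^d\theta_n^{-2}.$$
With $w=1/\log n$, this estimates every cumulant. If $F_u$ is constant, $w=1$ gives the error $O_p(\theta_n)$.

(B4) If $s<1/2$ and $s<\beta<s+s/(1+2s)$, use Type III with $h_2=\tau$, $h_1=\ell n^{-\eta}$ and $w=1/\log n$. For small $\eta>0$, we have $N_0/A^2=w^dn^{1-d\eta}\lambda^{1+2s}\to\infty$. The bias term $An^{-(k-1)\alpha\eta}$ tends to zero for all $k\ge k_0$, where $k_0$ is fixed. This estimates every cumulant of order at least $k_0$.

## §5. Examples

Table 1 evaluates Theorems 3.1 and 3.2 in several cases. A larger exponent means that weaker noise can be analysed.

Table 1 Critical exponents

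| $d$ | $\alpha$ | $s$ | Variance | Skewness, $q=2$ | Skewness, $q=1$ |
|---|---|---|---|---|---|
| 6 | 1 | 1/6 | 1/3 | 7/24 | 17/66 |
| 3 | 1 | 1/3 | 2/3 | 8/15 | 1/2 |
| 1 | 1/2 | 1/2 | 1 | 3/4 | 3/4 |
| 1 | 1 | 1 | 2 | 3/2 | 3/2 |
| 1 | 2 | 2 | 3 | 3 | 3 |

The tails already matter for a Lipschitz mean of three variables. For a scalar index, the gap between variance and skewness closes exactly at $\alpha=2$. We have not treated $\alpha>1$ in dimension $d\ge2$, nor tail exponents $1<q<2$.

## Appendix

Constants $c,C$ do not depend on $n$ and may change from line to line.

**Proof of Proposition 4.1** By (C1), the design can be coupled so that, with probability tending to one, it contains a Poisson process of intensity $c_0n/2$. A cell holds of order $(h_2/h_1)^d$ disjoint small cubes of side proportional to $h_1$ in which the close points may lie. Each contains a close pair with probability at least $c(nh_1^d)^2$, and for Type II a suitable triple with probability at least $c(nwh_1)^3$. These lower bounds sum to $O(1)$ over a cell, so at least one small cube succeeds with probability at least a constant times their sum.

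In a disjoint part of the cell, the auxiliary points are present with probability at least $c$, and the third point of Type III with probability at least $cnh_2^d$. Cells are independent for the Poisson process. Hence, with probability tending to one, $N$ is at least a constant times $w^dn^2h_1^d$, $w^4n^3h_1^2$ and $N_0$ for the three types. From now on we condition on the design.

Consider Type III. Write the two sums in (2.2), divided by $\sigma$, as $a+Y$ and $b+Z$, where $a,b$ come from the mean and $Y,Z$ from the errors. Then $|a|\le k(h_1/\ell)^\alpha$ and $|b|\le kA$.

Suppose first that the errors in the group have a common law $F_u$. A cyclic shift of the configurations multiplies $(Y,Z)$ by $\omega$ and preserves its law. Thus $\mathsf EY^iZ^j=0$ for $0<i+j<k$. It follows that $\mathsf EY^{k-1}Z$ equals the corresponding joint cumulant, and
$$\mathsf E(a+Y)^{k-1}(b+Z)=a^{k-1}b+kc_k\kappa_k(F_u). \tag{A.1}$$

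In general the left side is a polynomial in the error moments with coefficients $O(A)$. By (C4), replacing all laws by one of them changes it by at most $CA$ times the diameter of the group. This matters only for $d=1$, where the diameters sum to at most $w$, so the average change is $O(A/N)$. Also $\kappa_k(F_u)=\kappa_k+O(w)$. The summands of $T_k/\sigma^k$ are independent with variances $O(A^2)$, which proves (4.1). The mean and variance of $D_j^2$ give (4.2).

For Types I and II, a divided difference of order $p$ equals $m^{(p)}/p!$ at an intermediate point. So one of order $p+1$, on nodes of diameter $r$, is at most $r^{\alpha-p-1}$ in absolute value. The interpolation error is this divided difference times the product of the distances to the other nodes. It is therefore $O(h_1^{\alpha\wedge1}\tau^{(\alpha-1)_+})$ for Type I and $O(h_1^{\alpha\wedge2}\tau^{(\alpha-2)_+})$ for Type II. For $p=0$ the first bound is immediate in any dimension.

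The Lagrange weights of the close nodes tend uniformly to $1$ for Type I and to $(1/2,1/2)$ for Type II. Those of the auxiliary nodes tend to zero. Hence (A.1) holds with $a=b=0$ and $F_u=F$, up to $o(1)$, and $\mathsf ED_j^2/\sigma^2\to c_2$. The variances are bounded and $N\to\infty$, which gives (i) and (ii). □

**Proof of the positive statements in Theorems 3.1–3.3** Theorem 3.1 uses (B1). Theorem 3.3 uses (B3), or the estimator zero if $\theta_n=1$.

For Theorem 3.2, let $\mathcal F$ be the set of laws with mean zero and variance one that obey the tail bound in (C3). It is weakly compact, and every cumulant is continuous on it. Suppose the cumulants of orders $k\ge k_0$ are estimable and separate the points of $\mathcal F$. Let $\widehat F$ minimize
$$\sum_{k\ge k_0}2^{-k}\min\{1,|\widehat\kappa_k-\kappa_k(F')|\}$$
to within $1/n$, over $F'$ in a countable dense subset of $\mathcal F$. A continuous injection on a compact set has a uniformly continuous inverse. So $\widehat F$ and $\kappa_3(\widehat F)$ are uniformly consistent.

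Separation holds with $k_0=3$, because the moment generating functions exist near zero. Thus (B2) settles $s\ge1/2$. For $s<1/2$ and $q=1$ we may assume $\beta>s$, since the model grows with $\beta$. Then $\beta<\beta_3$ is equivalent to $\mathcal N\to\infty$, and (B3) applies.

For $q=2$, separation holds for every $k_0$. Indeed, let two laws share all cumulants of order at least $k_0$. Their moment generating functions are entire of order at most two, and $M_1=e^PM_2$ for a polynomial $P$. They have the same zeros, so Hadamard's factorization theorem gives $\deg P\le2$. The means and variances agree, so $M_1=M_2$. Now (B4) settles the remaining case. □

For the negative statements, $U$ is uniform, $\sigma=\sigma_n$ unless stated otherwise, and the errors are i.i.d. The mean is random. The mean, the design and the errors are independent. Call two such specifications *indistinguishable* if, in each, (C2) holds with probability tending to one, and the total variation distance between the laws of the samples tends to zero. Every estimator then misses a quantity by at least half the difference of its two values, with maximal probability at least $1/2-o(1)$.

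Fix a smooth $g:\mathbb R^d\to[0,1]$ equal to one on $[-2,2]^d$ and to zero outside $(-3,3)^d$. Put $g_{h,z}(u)=g(u/h-z)$ for $z\in\mathbb Z^d$. We use two elementary facts.

(F1) If $H$ has bounded derivatives up to order $p+1$ and $h\le1$, then $aH(\cdot/h)$ has Hölder norm at most $C|a|h^{-\alpha}$. For $\alpha\le1$, a bounded Lipschitz $H$ suffices.

(F2) If a set of design points has diameter at most $h$, and distance at least $4h$ from the other points, then some $g_{h,z}$ equals its indicator on the design.

We also need a random phase. Let $\ell'=C_0\ell$ with $C_0$ large, let the $\zeta_z$ be independent and uniform on $[-1/2,1/2]$, and put
$$\Theta(u)=\sum_z\zeta_zg_{\ell',z}(u)\pmod 1.$$
Each $\Theta(u)$ is uniform, since some $g_{\ell',z}(u)$ equals one. Groups of points at distance at least $6\ell'$ from each other have independent values. For a fixed smooth function $\Phi$ of period one, $\sigma\Phi(\Theta)$ has Hölder norm at most $1/2$ by (F1).

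Moreover, $(\Theta(u),\Theta(v))$ is exchangeable. If $|u-v|<2\ell'$, some bump equals one at both points. Then $\Theta(u)$ is uniform and independent of the symmetric variable $\Theta(v)-\Theta(u)$, which gives the claim. Otherwise some bump equals one at $u$ and zero at $v$, and the two values are independent.

**Lemma A.1** (a) Let $\Phi_0(x)=\sqrt2\cos2\pi x$, and let $Y,Y'$ be independent and uniform on $[0,1]$. If $\beta>2s$, then mean $\sigma\Phi_0(\Theta)$ with noise $\sigma\Phi_0(Y)$ is indistinguishable from mean zero with noise $\sigma\Phi_0(Y)+\sigma\Phi_0(Y')$.

(b) If $d=1$ and $\beta>\alpha+1$, there is a random mean under which any noise bounded by $C\sigma$ is indistinguishable from no noise.

**Proof** (a) Since $n^2\ell^d\to0$, with probability tending to one no two points are within $6\ell'$. The two conditional laws then coincide.

(b) Let $h=n^{-1-\eta}$, and fix an integer $K>1/\eta$. With probability tending to one, no point has more than $K$ others within $4h$. Take
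$$m(u)=ch^\alpha\sum_z\sum_{j=0}^K\xi_{z,j}(u/h-z)^jg_{h,z}(u),$$
with independent $\xi_{z,j}$ uniform on $[-1,1]$ and $c$ small. If $z$ is the integer nearest to $U_i/h$, the function
$$g_{h,z}(u)\prod_{l:\,0<|U_l-U_i|\le4h}\frac{u-U_l}{U_i-U_l}$$
equals one at $U_i$ and zero at the other design points. Its coefficients in the functions $(u/h-z)^jg_{h,z}$ have absolute sum at most $\Pi_i=\prod_l(6h/|U_i-U_l|)$, over the same $l$.

Conditioning on $U_i$ gives $\mathsf E\Pi_i^{1-\eta}\le(1+Ch)^{n-1}\le C$. By subadditivity of $x^{1-\eta}$, we get $\sum_i\Pi_i=O_p(n^{1/(1-\eta)})$. Given the design and the noise, adding the noise thus amounts to shifting the $\xi_{z,j}$ by a total of $O_p(\sigma h^{-\alpha}n^{1/(1-\eta)})$. This total bounds the conditional total variation distance, and it tends to zero for small $\eta$. □

**Lemma A.2** Let $\Phi(x)=\cos2\pi x+\cos4\pi x$ and let $Y$ be uniform, so that $\Phi(Y)$ has mean zero, variance one and third moment $3/4$. Suppose that $s>1/2$ and $\sigma n^{3s/2}\to0$, or that $s\le1/2$ and $\beta>s+s/(1+2s)$. Then, with suitable random means, the errors $\Phi(Y)$ and $-\Phi(Y)$ are indistinguishable.

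**Proof** Choose $\alpha'<\alpha$ close to $\alpha$, with $\alpha'>d/2$ if $s>1/2$. With $\lambda=n\ell^d$, the assumptions give
$$n\lambda^{1+\min(1,\,2\alpha'/d)}\to0. \tag{A.2}$$
Let the $\xi_{j,z}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and put
$$G=\sigma\sum_{j\ge0:\,2^j\ell'\le\tau}2^{j\alpha'}\sum_z\xi_{j,z}\,g_{2^j\ell',z}.$$
By (F1), its Hölder norm is at most $CC_0^{-\alpha}\sum_j2^{-j(\alpha-\alpha')}\le1/2$. Take $m=G\pm\sigma\Phi(\Theta)$ and $\varepsilon_i=\mp\Phi(Y_i)$. The responses are $G(U_i)\pm\sigma V_i$, where $V_i=\Phi(\Theta(U_i))-\Phi(Y_i)$.

With probability $1-O(n\lambda^2)\to1$, no three points form a set of diameter at most $100\ell'$. The design then splits into single points and pairs at distance less than $6\ell'$, and $V$ is independent across these groups. At a single point, $V_i$ is symmetric. On a pair, exchangeability gives
$$(-V_i,-V_l)\overset{d}{=}(-V_l,-V_i)=(V_i,V_l)-(V_i+V_l)(1,1). \tag{A.3}$$
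So the second sample is obtained in law from the first by shifting each pair by at most $8\sigma$.

Let $r$ be the distance from a pair to the other points, and take the largest $2^j\ell'\le\min(r/4,\tau)$. By (F2), shifting the pair amounts to shifting one coefficient $\xi_{j,z}$ by at most $C\{\ell/(r\wedge\tau)\}^{\alpha'}$. Different pairs use different coefficients. Shifting a coefficient by $x$ costs at most $Cx^2$ in squared Hellinger distance, since the square root of its density has a square integrable derivative. Given the design and $V$, the total cost is at most the sum of these costs. The expectation of this sum is at most
$$Cn^2\ell^d\Big\{(\ell/\tau)^{2\alpha'}+n\int_\ell^\tau(\ell/r)^{2\alpha'}r^{d-1}\,\mathrm dr\Big\}\le Cn\lambda^{1+\min(1,\,2\alpha'/d)},$$
which tends to zero by (A.2). □

The last lemma changes the third cumulant of the errors and compensates for it in the mean at many scales. Matching moments between the mean and the noise is an idea of Wang et al. (2008) and Shen et al. (2020).

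**Lemma A.3** Let $\alpha\le1$ and $\beta>s$. Suppose that (i) $\theta=1$ and $q=1$, or (ii) $\theta$ is a negative power of $n$. If $\theta^{2+1/(2s)}\mathcal N\le n^{-\delta}$ for some $\delta>0$, there are indistinguishable specifications, with errors satisfying (C3), whose values of $\kappa_3$ differ by $c\theta$.

**Proof** Choose $\eta>0$ with $4d\eta<\delta$ and $n^{5\eta}\ell\le\tau$. Put
$$R=\tau n^{-\eta},\quad \rho=n^{-\alpha\eta},\quad h_0=n^\eta\ell\theta^{1/(3\alpha)},\quad a_j=16^jh_0,\quad b_j=4^{-j}h_0.$$
Let $J=O(\log n)$ be the largest index with $a_J\le R$. Then $\theta\sigma^3=\rho^3h_0^{3\alpha}$, and $4b_J\le\ell\le R$ for large $n$. For $t\in\mathbb R^n$ and a function $e$, write $\langle t,e\rangle=\sum_it_ie(U_i)$.

*Step 1. A cubic form close to $\sum t_i^3$.* Let $f(x)=\prod_i(1-|x_i|)_+$, whose integer translates sum to one. With $f_{h,z}$ defined like $g_{h,z}$, put
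$$K_h(u,v)=\tfrac12\sum_z\{f_{h,z}(u)g_{h,z}(v)+g_{h,z}(u)f_{h,z}(v)\}=:\tfrac12\sum_\mu\phi_\mu(u)\psi_\mu(v).$$
This kernel is symmetric with values in $[0,1]$. It equals one for $|u-v|\le h$ and zero for $|u-v|\ge4h$. For $a\ge4b$ we have $K_aK_b=K_b$. Sorting the terms by coincidences of indices gives
$$C_{a,b}(t):=\sum_{i,j,l}t_it_jt_lK_b(U_i,U_j)K_a(U_i,U_l)=\sum_it_i^3+P_a+2P_b+E_{a,b}.$$
Here $P_h=\sum_{i<j}t_it_j(t_i+t_j)K_h(U_i,U_j)$, and $E_{a,b}$ is the part with three distinct indices. Define
$$\Gamma=C_{b_0,b_1}-\tfrac12(C_{a_1,b_0}-C_{a_1,b_1})-\tfrac32\sum_{j=2}^J(C_{a_j,b_{j-1}}-C_{a_j,b_j})=:\sum_{(a,b)}w_{a,b}C_{a,b}.$$
Every pair $(a,b)$ used has $4b\le a\le R$ and $ab^2\asymp h_0^3$. The terms $P_h$ telescope, so
$$\Gamma(t)-\sum_it_i^3=3P_{b_J}+\sum_{(a,b)}w_{a,b}E_{a,b}. \tag{A.4}$$

*Step 2. Two random fields.* Fix $(a,b)$. Let $\mu$ index the terms of $K_a$ and $\nu$ those of $K_b$, keeping only pairs with $\phi_\mu\phi_\nu\not\equiv0$. With independent random signs $\xi$, put
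$$W_{a,b}=\sum_\mu\Big\{A_1\xi_\mu\psi_\mu+A_2\sum_\nu\xi_{\mu\nu}(\phi_\mu\phi_\nu+\xi_\mu\psi_\nu)\Big\}.$$
The blocks in braces are independent and centered, and each is supported in a set of diameter at most $9a$. Expanding the cube gives
$$\mathsf E\langle t,W_{a,b}\rangle^3=6A_1A_2^2\sum_{\mu,\nu}\langle t,\psi_\mu\rangle\langle t,\phi_\mu\phi_\nu\rangle\langle t,\psi_\nu\rangle=24A_1A_2^2\,C_{a,b}(t).$$
Take $A_2=\rho b^\alpha$ and $A_1=w_{a,b}\theta\sigma^3/(24A_2^2)$, so that $|A_1|\le C\rho a^\alpha$. Let $W$ be the sum of independent fields $W_{a,b}$. Then $\langle t,W\rangle$ has third cumulant $\theta\sigma^3\Gamma(t)$.

Let $\mathcal D$ consist of all the functions $\psi_\mu$, of scale $a$, all $\phi_\mu\phi_\nu$ and $\psi_\nu$, of scale $b$, and all $g_{h,z}$ of scale $h=2^j\ell\le R$, $j\ge0$. Write $h(e)$ for the scale of $e$. With independent standard normal $Z_e$, put
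$$G=\rho^{1/2}\sum_{e\in\mathcal D}h(e)^\alpha Z_e\,e.$$
There are $O(\log n)$ scales, each with bounded overlap, and polynomially many functions meeting $[0,1]^d$. By (F1), the Hölder norms of $W$ and $G$ tend to zero in probability.

*Step 3. A path of specifications.* Let $K$ be a large integer, fixed in Step 5. The map sending $x\in\mathbb R^K$ to its first $K$ power sums has a nonsingular Jacobian wherever the coordinates are distinct. So there is a smooth path $x(y)$, $0\le y\le y_0$, such that
$$\frac{\mathrm d}{\mathrm dy}\sum_{l=1}^Kx_l(y)^j=-\mathbf 1\{j=3\},\qquad j=1,\dots,K. \tag{A.5}$$
The mean is $m_y=G+\sum_lx_l(y)W_l$, where the $W_l$ are independent copies of $W$. The errors depend on the case.

In case (i), $\varepsilon$ is the sum of an $N(0,1/2)$ variable and an independent variable with characteristic function
$$(1+t^2/8)^{-1}\exp\{-t^2/8+y(\mathrm it)^3/6\}. \tag{A.6}$$
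To see that such a variable exists, let $k_y$ be the inverse Fourier transform of the exponential factor. Moving the contour to $\mathrm{Im}\,t=\pm3$ gives $|k_y(x)-k_0(x)|\le Cye^{-3|x|}$ for small $y$. The Laplace density $L(x)\propto e^{-\sqrt8|x|}$ therefore satisfies $|(k_y-k_0)*L|\le CyL$, while $k_0*L\ge cL$. After reducing $y_0$, we have $0<k_y*L\le2k_0*L$. Thus $\varepsilon$ has mean zero, variance one and third cumulant $y$, and satisfies (C3) with $q=1$.

In case (ii), take $\varepsilon_i=N_i+\theta^{1/3}\sum_lx_l(y)\chi_{il}$. The $\chi_{il}$ are i.i.d., bounded and centered, with third moment $-1$. The $N_i$ are centered normal, with the variance that makes $\mathsf{Var}\,\varepsilon_i=1$. By (A.5), this variance is free of $y$, and it exceeds $1/2$ for large $n$. Condition (C3) holds for both values of $q$.

In both cases $\mathrm d\kappa_3/\mathrm dy=\theta$. It remains to show that $y=0$ and $y=y_0$ are indistinguishable.

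*Step 4. Information in one cluster.* Link design points at distance at most $9R$, and call the components clusters. Given the design, different clusters have independent responses. Since $nR^d=n^{-d\eta}$, with probability tending to one all clusters have size at most a constant depending on $\eta$ and $d$. We work on this event.

Fix a cluster. Let $Q(t)$ be the covariance form of the Gaussian part of its responses, which consists of $G$ and the explicit normal summand of the noise. Let $\|v\|_*=\sup_t\langle t,v\rangle/Q(t)^{1/2}$. By construction,
$$\|v\|_*\le\sqrt2\,\|v\|_2/\sigma,\qquad \|e\|_*\le\rho^{-1/2}h(e)^{-\alpha}\quad(e\in\mathcal D). \tag{A.7}$$
Let $V_l$ have entries $W_l(U_i)$ in case (i), and $W_l(U_i)+\sigma\theta^{1/3}\chi_{il}$ in case (ii). Only $O(\log n)$ terms of $W_l$ meet the cluster. So (A.7) gives $\|V_l\|_*\le C\rho^{1/2}\log n$, plus $C\theta^{1/3}$ in case (ii). Hence $\|V_l\|_*\le n^{-c_1}$ for large $n$, where $c_1>0$ does not depend on $K$.

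Change coordinates so that the Gaussian part has the standard normal density $\varphi$. Then $\|\cdot\|_*$ becomes the Euclidean norm. For a power series $H=\sum_jH_j$ with homogeneous parts $H_j$, orthogonality of Hermite polynomials gives
$$\int\{H(-\partial)\varphi\}^2/\varphi=\sum_jj!\,\|H_j\|^2, \tag{A.8}$$
where $\|H_j\|$ is the Frobenius norm of the symmetric coefficient tensor.

Put $Z_y=\sum_lx_l(y)V_l$ and $M_y(t)=\mathsf Ee^{\langle t,Z_y\rangle}$. The cluster has density $p_y=\pi_y*M_y(-\partial)\varphi$. Here $\pi_y$ is the law of the contribution of the variables (A.6) in case (i), and the point mass at zero in case (ii).

The $j$-th cumulant of $\langle t,Z_y\rangle$ is $\sum_lx_l(y)^j$ times that of $\langle t,V_1\rangle$. By (A.5), the series
$$H(t)=\partial_yM_y(t)+\tfrac16\mathsf E\langle t,V_1\rangle^3\,M_y(t)$$
therefore has no terms of degree at most $K$. Expanding the exponential shows that $\|H_j\|\le(Cn^{-c_1})^j/j!$. So (A.8) is at most $Cn^{-2c_1K}$ for this $H$. Using (A.6) in case (i), we obtain in both cases
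$$\partial_yp_y=\Delta(-\partial)p_y+\pi_y*H(-\partial)\varphi,$$
where, in the original coordinates, $\Delta(t)=\theta\sigma^3\{\sum_it_i^3-\Gamma(t)\}/6$.

The density $p_y$ is a mixture of translates of $\varphi$. The Cauchy–Schwarz inequality and (A.8) thus give $\int\{\Delta(-\partial)p_y\}^2/p_y\le6\|\Delta\|^2$. Since $\mathsf EZ_y=0$, Jensen's inequality gives
$$M_y(-\partial)\varphi\ge\varphi\exp(-\mathsf E\|Z_y\|_*^2/2)\ge\varphi/2.$$
So $p_y\ge\pi_y*\varphi/2$, and the same Cauchy–Schwarz argument applies to the term with $H$. Consequently the Fisher information satisfies
$$\int(\partial_yp_y)^2/p_y\le12\|\Delta\|^2+Cn^{-2c_1K}. \tag{A.9}$$
Integrating over $y$, the squared Hellinger distance between $p_0$ and $p_{y_0}$ is at most a constant times the right side.

*Step 5. Summation over clusters.* Fix $K\ge3$ with $2c_1K>1$. The last terms in (A.9) then sum to $o(1)$.

Put $\Xi=\max(1,\lambda^{2s-1/2})$, so that $\mathcal N=n^3\ell^{2d}\Xi$. Let $I$ be a single point or a pair of diameter at most $\ell$, at distance $r$ from the other points. We claim that
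$$\sigma^2\|\mathbf 1_I\|_*^2\le C\rho^{-1}\,\Xi\,\{\ell/(r\wedge R)\}^{d/2}. \tag{A.10}$$
For $r<4\ell$, this follows from the first bound in (A.7). Otherwise (F2) and the second bound give $C\rho^{-1}\{\ell/(r\wedge R)\}^{2\alpha}$. This implies (A.10), because $x^{d/2-2\alpha}\le\Xi$ for $1\le x\le\tau/\ell$.

By (A.4), $\Delta$ on a cluster is $\theta\sigma^3$ times a sum of $O(\log n)$ products of three linear forms, with bounded coefficients. The norm of a product is at most the product of the three norms $\|\cdot\|_*$. Each product has factors $t_i,t_j$, which we bound by $\sqrt2/\sigma$. The third factor is $t_l$ in $E_{a,b}$ and $t_i+t_j$ in $P_{b_J}$, and we bound it by (A.10). It remains to sum the expectations of $(r\wedge R)^{-d/2}$ over these terms.

If $r'$ is the distance from a fixed point to the nearest of at most $n$ independent uniform points, then
$$\mathsf E(r'\wedge R)^{-d/2}\le R^{-d/2}+n\int_{|x|\le R}|x|^{-d/2}\,\mathrm dx\le CR^{-d/2}.$$
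In $E_{a,b}$ we have $|U_i-U_j|<4b$ and $|U_i-U_l|<4a$. The nearest neighbour of $U_l$ is $U_i$, $U_j$ or one of the remaining points. Integrating over $U_l$ in each case, the sum for $E_{a,b}$ is at most
$$Cn^3b^d(a^{d/2}+a^dR^{-d/2})\le Cn^3h_0^{3d/2}.$$
Since $Rb_J^2\asymp h_0^3$, the sum for $P_{b_J}$ is at most
$$Cn^2b_J^dR^{-d/2}\le Cn^{3+d\eta}h_0^{3d/2}.$$
Therefore, taking expectations on the event of Step 4,
$$\mathsf E\sum_{\text{clusters}}\|\Delta\|^2\le C(\log n)^2\theta^2\rho^{-1}\Xi\,\ell^{d/2}n^{3+d\eta}h_0^{3d/2}\le Cn^{4d\eta}\theta^{2+1/(2s)}\mathcal N\to0.$$
Squared Hellinger distance is subadditive over independent clusters, so the lemma follows. □

**Proof of the negative statements in Theorems 3.1–3.3** The two noise laws in Lemma A.1(a) have standard deviations $\sigma$ and $\sqrt2\sigma$. Their standardized cumulants of order $k$ are in the ratio $1:2^{1-k/2}$. For even $k$ these cumulants are nonzero, since $\Phi_0(Y)$ has characteristic function $J_0(\sqrt2t)=\prod_l(1-2t^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$. By Lemma A.1, the two laws are indistinguishable if $\beta>2s$, or if $d=1$ and $\beta>s+1$. Since $s\le1/2$ when $d\ge2$, Theorem 3.1 follows.

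For Theorem 3.2 it suffices to treat $\kappa_3$, which is uniformly continuous on $\mathcal F$. Lemma A.2 covers $1/2\le s\le2$, including the statement about $\sigma_nn^{3s/2}$, and also $s<1/2$ with $q=2$. For $s>2$, apply Lemma A.1(b) to the errors $\pm\Phi(Y)$. For $s<1/2$ and $q=1$, the condition $\beta>\beta_3$ makes $\mathcal N$ a negative power of $n$, and Lemma A.3(i) applies.

Finally, take $\theta=n^{-\delta/2}\theta_n$. Since $\theta_n^{2+1/(2s)}\mathcal N\le1$, Lemma A.3(ii) applies. It gives a difference in $\kappa_3$ of $c\theta\ge2n^{-\delta}\theta_n$ for large $n$, which proves Theorem 3.3. □
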